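# Shared scaling matrices in a Separable Augmented Lagrangian Algorithm: exact worst-case rates on quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

With one scaling matrix per subproblem, the separable Augmented Lagrangian algorithm reaches the rate 1/2 on strictly convex quadratic programs with invertible constraint blocks, and relaxation makes it superlinear. We determine what remains of this result when $p\ge3$ subproblems are split into groups, each sharing one constant full matrix. Let $g\ge2$ be the size of the largest group. Over strictly convex quadratic programs with independent coupling constraints, the worst case of the optimally scaled rate is exactly $\sqrt{g-1}/(1+\sqrt{g-1})$, with no assumption on conditioning. Constant relaxation lowers it to $\sqrt{g-1}/(2+\sqrt{g-1})$ and no further. For each such program, we also determine up to absolute constants the least number of iterations that halves the error in the scaled norm. For convex quadratic programs with unique optimal allocations and multipliers, the unrelaxed worst-case rate is $\sqrt{1-1/g}$.

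Keywords: Augmented Lagrangian, Decomposition, Metric selection, Lower bounds

**Résumé**

Nous étudions l'algorithme de Lagrangien augmenté séparable lorsque $p\ge3$ sous-problèmes sont répartis en groupes partageant chacun une matrice pleine et constante de mise à l'échelle. Si $g\ge2$ est la taille du plus grand groupe, le taux optimal vaut dans le pire cas $\sqrt{g-1}/(1+\sqrt{g-1})$ sur les programmes quadratiques strictement convexes à contraintes couplantes indépendantes. Nous traitons aussi la relaxation constante et les coûts semi-définis lorsque la solution est unique.

Mots clés : Lagrangien augmenté, Décomposition, Bornes inférieures

## Introduction

This work starts from the Global Scaling strategy of Lenoir and Mahey [LM07] for SALA, the separable Augmented Lagrangian algorithm of Hamdi et al [HMD97]. SALA is an instance of Proximal Decomposition [MOD95], hence of Douglas-Rachford splitting and of the Alternating Direction Method of Multipliers. Dussault et al [DGM05] replaced its parameter by a matrix common to all subproblems. Global Scaling gives each subproblem its own matrix. When these matrices are the local Hessians, the rate is 1/2, and it drops to 0 if the averaging step is removed [LM07]. We ask how far this result can be improved by using fewer matrices.

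The usual bounds do not answer this question, because they depend on a condition number. Those of [MOD95] were sharpened by Alves and Lima [AL17], and Ghadimi et al [GTSJ15] studied optimal parameters for quadratic problems. Giselsson and Boyd [GB17] obtained the rate $\sqrt k/(1+\sqrt k)$, where $k$ is the condition number of the scaled problem, and selected the metric by minimizing $k$. When two subproblems share a matrix, $k$ is at least the ratio of their curvatures in any direction. It is infinite as soon as one constraint block is not surjective.

Exact rates are known for particular structures. Iutzeler et al [IBCH16] expressed the local rate as a spectral radius and found the optimum 1/2 for identical scalar subproblems. Teixeira et al [TGS+13] and França and Bento [FB17] tuned the method for special quadratic problems on graphs. Adaptive rules with one parameter per subproblem or per constraint appear in [XTL+17] and [ZJ26]. To our knowledge, the best rate attainable with shared matrices on arbitrary quadratic data has not been determined.

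We consider constant full matrices, shared inside groups of largest size $g\ge2$, with $p\ge3$ subproblems. The main result, Proposition 2.1, concerns strictly convex quadratic programs with independent coupling constraints. It says that the condition number $k$ in the formula above can be replaced by $g-1$, and by nothing smaller. Thus sharing in pairs preserves the guarantee 1/2, while sharing in triples does not. The matrices that give the upper bound are analytic centres defined by the Hessians.

Section 1 recalls the algorithm and section 2 proves the main result for every constant relaxation. Section 3 gives the exact worst-case rate for semidefinite costs with a unique solution. In section 4 we prove a lower bound valid for each strictly convex quadratic program with independent constraints, and we match it up to a constant factor. The last section contains two examples. Variable scalings and scalings restricted to diagonal matrices are not treated.

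## 1 Separable problems and shared scalings

### 1.1 The scaled iteration

Consider a convex program with $p\ge2$ subproblems and $m$ coupling constraints:

$$\text{Minimize }\ \sum_{i=1}^p f_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^p (G_ix_i-b_i)=0. \tag{P}$$

Let $F_i(y_i)=\min\{f_i(x_i):G_ix_i-b_i=y_i\}$ be the cost of the allocation $y_i\in\mathbb R^m$, and let $\mathcal A=\{y:\sum_iy_i=0\}$. A *solution* is a couple $(y^*,u^*)\in\mathcal A\times\mathcal A^\perp$ with $u_i^*\in\partial F_i(y_i^*)$ for all $i$. In all the problems below, the $F_i$ are proper and closed, and there is exactly one solution.

A *scaling* is a matrix $\Lambda=\mathrm{diag}(\Lambda_1,\dots,\Lambda_p)$ with symmetric positive definite blocks. We set

$$M_i=\Lambda_i^{1/2},\qquad W_i=\Lambda_i^{-1},\qquad W=\sum_iW_i,\qquad Ev=(M_1^{-1}v,\dots,M_p^{-1}v)\quad(v\in\mathbb R^m).$$

Let $\Pi$ be the orthogonal projector onto $\mathrm{Im}\,E$, and put $\Pi'=I-\Pi$ and $R=\Pi'-\Pi$.

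The *scaled graph* is the set of couples $(z,w)$ given by

$$z_i=M_i(y_i-y_i^*),\qquad w_i=M_i^{-1}(u_i-u_i^*),\qquad u_i\in\partial F_i(y_i).$$

It is maximal monotone, so every $s\in\mathbb R^{mp}$ is $z+w$ for exactly one such couple. Write $Cs=z-w$. With the solution moved to the origin, SALA with relaxation factor $\alpha\in[0,1)$ is the iteration [LM07, sections 5 and 6]

$$s^{k+1}=J_\alpha s^k,\qquad J_\alpha=\alpha I+(1-\alpha)RC. \tag{1}$$

The maps $C$ and $J_\alpha$ are nonexpansive. The unrelaxed algorithm is $J=J_{1/2}$, for which

$$Js=\Pi'z+\Pi w,\qquad s-Js=\Pi z+\Pi'w. \tag{2}$$

If $(y^k,u^k)\in\mathcal A\times\mathcal A^\perp$ are the current allocations and multipliers, then

$$\|s^k\|^2=\|y^k-y^*\|_\Lambda^2+\|u^k-u^*\|_{\Lambda^{-1}}^2.$$

We call this the *scaled norm* of the error.

### 1.2 Groups of subproblems

We fix a partition of $\{1,\dots,p\}$ into groups. The group of $i$ is denoted by $\Gamma(i)$, and the size of the largest group by $g$. A scaling is *admissible* if $\Lambda_i=\Lambda_j$ whenever $j\in\Gamma(i)$. Global Scaling is the case $g=1$. The multidimensional scaling called SALAMS in [LM07] is the case $g=p$.

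## 2 Study of the strictly convex quadratic case

We call (P) a *regular quadratic program* if $f_i(x)=\frac12x^\top Q_ix+q_i^\top x$ with $Q_i\succ0$, and if $(G_1|\dots|G_p)$ has rank $m$. The individual blocks $G_i$ are arbitrary. Put

$$H_i=G_iQ_i^{-1}G_i^\top\succeq0,\qquad H=\sum_iH_i\succ0,\qquad h_i=M_iH_iM_i,\qquad h=\mathrm{diag}(h_i).$$

Every family of positive semidefinite matrices $H_i$ with a positive definite sum arises in this way.

The scaled graph is $z=hw$, so $C=(h-I)(h+I)^{-1}$ is a symmetric matrix. The asymptotic rate of (1) is the spectral radius $\rho(J_\alpha)$. If all the $H_i$ are invertible, Global Scaling allows $h=I$, and then $J_\alpha=\alpha I$.

### 2.1 Eigenvalues of the iteration matrix

We use the involution $\zeta\mapsto a=(1-\zeta)/(1+\zeta)$ of $\mathbb C\setminus\{-1\}$.

**Lemma 2.1.** *A number $\zeta\ne-1$ is an eigenvalue of $RC$ if and only if some complex vector $w\neq0$ satisfies*

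$$(I-ah)w\in\mathrm{Im}\,E,\qquad E^\top(h-aI)w=0. \tag{3}$$

*Proof.* With $s=(I+h)w$, the equation $RCs=\zeta s$ reads $(h-I)w=\zeta R(h+I)w$. Its two components are

$$\Pi'\big[(1-\zeta)hw-(1+\zeta)w\big]=0,\qquad \Pi\big[(1+\zeta)hw-(1-\zeta)w\big]=0.$$

Dividing by $1+\zeta$ gives (3). □

If $I-ah$ is invertible, (3) has a nonzero solution exactly when the $m\times m$ matrix

$$\Phi(a)=\sum_iM_i^{-1}\varphi_a(h_i)M_i^{-1},\qquad \varphi_a(t)=\frac{t-a}{1-at}=-a+\frac{(1-a^2)t}{1-at}, \tag{4}$$

is singular. This will control the real eigenvalues.

For the other eigenvalues, we use the fact that their eigenvectors are isotropic for the indefinite form $R$. This is classical for saddle point matrices [BS06], and the same structure is used for ADMM in [ZW18]. We combine it with the argument behind the variance bound of [BD00].

**Lemma 2.2.** *Let $0<a_0\le\tau\le1$ and $\beta=(1+\tau^2)/(2\tau)$. Suppose that $h\preceq\beta I$ and that $\Phi(a)\succ0$ for $0\le a<a_0$. Then*

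$$\rho(J_\alpha)\le\max\Big\{1-2\alpha,\ \alpha+(1-\alpha)\frac{1-a_0}{1+a_0}\Big\}.$$

*Proof.* Let $\zeta_0=(1-a_0)/(1+a_0)$. The real eigenvalues of $RC$ lie in $[-1,1]$. For $0\le a<a_0$ we have $a\beta<1$, so $I-ah$ is invertible. Since $\Phi(a)$ is nonsingular, Lemma 2.1 excludes the interval $(\zeta_0,1]$. The real eigenvalues therefore lie in $[-1,\zeta_0]$.

Now let $Cs=\zeta Rs$ with $\zeta\notin\mathbb R$ and $\|s\|=1$. In the identity $s^*Cs=\zeta\,s^*Rs$, both Hermitian forms are real, so both vanish. Moreover $-I\preceq C\preceq cI$, where

$$c=\frac{\beta-1}{\beta+1}=\Big(\frac{1-\tau}{1+\tau}\Big)^2\le\zeta_0^2.$$

From $(cI-C)(I+C)\succeq0$ we get $C^2\preceq cI+(c-1)C$. Hence

$$|\zeta|^2=\|Cs\|^2\le c+(c-1)s^*Cs=c\le\zeta_0^2.$$

The eigenvalues of $J_\alpha$ are the numbers $\alpha+(1-\alpha)\zeta$, and the bound follows. □

### 2.2 A lower bound

Slow convergence occurs when one subproblem reacts to the multiplier much more than the others. The size of the scaling then moves two values of $a$ but leaves their product unchanged. The same kind of invariant limits the optimal damping of linear oscillators [FL99].

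**Lemma 2.3.** *Let $m=1$. Suppose that $h_1>0$, that $h_2=\dots=h_p=\eta h_1$ with $0\le\eta<1$, and that $\omega=W_1/W\le1/2$. Then*

$$\rho(J_\alpha)\ge\alpha+(1-\alpha)\frac{1-r}{1+r},\qquad\text{where}\quad r=\sqrt{\frac{\omega+(1-\omega)\eta}{1-\omega+\omega\eta}}\le1.$$

*If $\eta=0$ and $p\ge3$, then also $\rho(J_\alpha)\ge|1-2\alpha|$.*

*Proof.* Here $\Pi=nn^\top$ with $n_i=\sqrt{W_i/W}$. For $a\in\mathbb C$, define

$$w_1=n_1(1-ah_2),\qquad w_i=n_i(1-ah_1)\quad(i\ge2).$$

This vector is nonzero because $h_1\ne h_2$, and $(I-ah)w$ is a multiple of $n$. The second condition in (3) becomes

$$\big[(1-\omega)h_1+\omega h_2\big]a^2-(1+h_1h_2)\,a+\big[\omega h_1+(1-\omega)h_2\big]=0. \tag{5}$$

The two roots differ from $-1$ and their product is $r^2$. We have $r\le1$ because $(1-2\omega)(1-\eta)\ge0$. One root satisfies $|a|\le r$, and the corresponding eigenvalue of $RC$ satisfies

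$$\mathrm{Re}\,\zeta=\frac{1-|a|^2}{|1+a|^2}\ge\frac{1-|a|}{1+|a|}\ge\frac{1-r}{1+r}.$$

This proves the first bound.

If $\eta=0$ and $p\ge3$, take $s\ne0$ orthogonal to $n$ with $s_1=0$. Then $Cs=-s$ and $Rs=s$, so $J_\alpha s=(2\alpha-1)s$. □

### 2.3 Scaling by an analytic centre

For $g\ge2$ we now fix

$$\tau=\frac1{\sqrt{g-1}},\qquad\beta=\frac{1+\tau^2}{2\tau}=\frac g{2\sqrt{g-1}}.$$

We need one matrix per group that meets both hypotheses of Lemma 2.2, although the $H_i$ need not commute. It is given by a weighted analytic centre, in the sense used for matrix inequalities in [BE93].

**Lemma 2.4.** *Let $g\ge2$, and let $H_1,\dots,H_g\succeq0$ have a positive definite sum. There is a matrix $\bar\Lambda\succ0$ such that $h_i=\bar\Lambda^{1/2}H_i\bar\Lambda^{1/2}$ satisfy*

$$h_i\preceq\beta I\quad(1\le i\le g),\qquad\sum_{i=1}^g\varphi_a(h_i)\succeq\Big(1-\frac a\tau\Big)^2I\quad(0\le a<\tau). \tag{6}$$

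*Proof.* Suppose first that $g\ge3$. Consider the concave function

$$\Psi(\bar\Lambda)=\frac g{g-2}\log\det\bar\Lambda+\sum_{i=1}^g\log\det\big(I-\tau H_i^{1/2}\bar\Lambda H_i^{1/2}\big) \tag{7}$$

on the open convex set where its $g+1$ matrix arguments are positive definite. This set is nonempty. It is bounded, because $\tau\,\mathrm{tr}(\bar\Lambda\sum_iH_i)<gm$ on it. Since $\Psi$ tends to $-\infty$ at the boundary, it has a maximizer $\bar\Lambda$, and there $\tau h_i\prec I$.

Multiply the equation $\nabla\Psi(\bar\Lambda)=0$ by $\bar\Lambda^{1/2}$ on both sides. We obtain

$$\sum_{i=1}^gh_i(I-\tau h_i)^{-1}=\frac g{(g-2)\tau}\,I=\frac\beta{1-\tau\beta}\,I, \tag{8}$$

where the last equality uses $\tau\beta=g/(2g-2)$. Each term on the left is positive semidefinite, and $t/(1-\tau t)$ increases on $[0,1/\tau)$. Hence $h_i\preceq\beta I$.

Let $0\le a<\tau$. The function $(1-\tau t)/(1-at)$ decreases on $[0,\beta]$, so on this interval

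$$\frac t{1-at}\ge\frac{1-\tau\beta}{1-a\beta}\cdot\frac t{1-\tau t}.$$

Apply this inequality to each matrix $h_i$ separately, then sum using (4) and (8):

$$\sum_{i=1}^g\varphi_a(h_i)\succeq\Big(-ga+\frac{(1-a^2)\beta}{1-a\beta}\Big)I=\frac{\beta\,(1-a/\tau)^2}{1-a\beta}\,I.$$

The equality uses $g-1=\tau^{-2}$ and $g/\beta=2/\tau$. Since $\beta\ge1$ and $0<1-a\beta\le1$, we get (6).

If $g=2$, then $\tau=\beta=1$. Write $H_i=SD_iS^\top$ with $S$ invertible and $D_1,D_2$ diagonal. Normalize the columns of $S$ so that the entrywise maximum of $D_1$ and $D_2$ is $I$. For $\bar\Lambda=(SS^\top)^{-1}$ the matrix $\bar\Lambda^{1/2}S$ is orthogonal, so $h_1,h_2$ are represented by $D_1,D_2$ in a common orthonormal basis. Finally, $\varphi_a(1)+\varphi_a(t)\ge1-a\ge(1-a)^2$ for $0\le t\le1$. □

### 2.4 Convergence rate

**Proposition 2.1.** *Let $p\ge3$, $g\ge2$ and $0\le\alpha<1$. Then*

$$\sup_{(P)}\ \inf_{\Lambda\text{ admissible}}\rho(J_\alpha)=\rho_g(\alpha):=\max\Big\{1-2\alpha,\ \alpha+(1-\alpha)\frac{\sqrt{g-1}-1}{\sqrt{g-1}+1}\Big\},$$

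*where the supremum runs over regular quadratic programs of all dimensions. A single program with $m=1$ attains it for every $\alpha$. If $\sum_{i\in\Gamma}H_i\succ0$ for every group $\Gamma$, some admissible scaling satisfies $\rho(J_\alpha)\le\rho_g(\alpha)$ for every $\alpha$. In particular,*

$$\rho_g(1/2)=\frac{\sqrt{g-1}}{1+\sqrt{g-1}},\qquad\min_\alpha\rho_g(\alpha)=\frac{\sqrt{g-1}}{2+\sqrt{g-1}}.$$

*Proof.* For the lower bound, let subproblem 1 belong to a largest group. Take $m=1$, $H_1=1$ and $H_i=0$ for $i\ge2$. Every admissible scaling has $\omega\le1/g$. Lemma 2.3 applies with $\eta=0$ and $r^2=\omega/(1-\omega)\le\tau^2$, which gives $\rho(J_\alpha)\ge\rho_g(\alpha)$.

For the upper bound, suppose first that every group has a positive definite sum. Complete each group to size $g$ with zero matrices, and give it the scaling of Lemma 2.4. Removing the added matrices preserves (6), because $\varphi_a(0)=-a\le0$. Then

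$$h\preceq\beta I,\qquad\Phi(a)\succeq(1-a/\tau)^2\sum_\Gamma\bar\Lambda_\Gamma^{-1}\succ0\qquad(0\le a<\tau).$$

Lemma 2.2 with $a_0=\tau$ gives $\rho(J_\alpha)\le\rho_g(\alpha)$.

In general, let $Y_\Gamma$ be the range of $\sum_{i\in\Gamma}H_i$. Construct $\bar\Lambda_\Gamma$ on $Y_\Gamma$ as above, and extend it by $\epsilon^{-1}I$ on $Y_\Gamma^\perp$. Let $W_\Gamma^0$ equal $\bar\Lambda_\Gamma^{-1}$ on $Y_\Gamma$ and zero on $Y_\Gamma^\perp$. We still have $h\preceq\beta I$, and now

$$\Phi(a)\succeq(1-a/\tau)^2\sum_\Gamma W_\Gamma^0-p\epsilon I\qquad(0\le a<\tau).$$

The spaces $Y_\Gamma$ span $\mathbb R^m$, so $\sum_\Gamma W_\Gamma^0\succ0$. For any $a_0\in(0,\tau)$, Lemma 2.2 therefore applies once $\epsilon$ is small enough. Letting $a_0\to\tau$ gives the upper bound.

The two terms defining $\rho_g(\alpha)$ vary in opposite directions and meet at $\alpha=1/(2+\sqrt{g-1})$. This gives the minimum. □

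**Remark 2.1.** The extremal program has $G_i=0$ for $i\ge2$. For a single group, the lower bound does not depend on this degeneracy. Take $H_1=1$ and $H_i=\eta\in(0,1)$ for $i\ge2$. Lemma 2.3 applies to every common scaling, with

$$r^2=\frac{1+(p-1)\eta}{p-1+\eta}.$$

For $p\ge3$ we have $r<1$, so no scaling and no $\alpha$ give $\rho(J_\alpha)=0$. Moreover $r\to\tau$ as $\eta\to0$. Hence, for $g=p$ and $\alpha\ge1/(2+\sqrt{p-1})$, the supremum in Proposition 2.1 is unchanged over the programs with invertible $G_i$ studied in [LM07, section 4].

**Remark 2.2.** Suppose that the convex functions $f_i$ are only of class $C^2$ near the optimum, with Hessians $Q_i\succ0$ there, and that the constraints are independent. Then $J_\alpha$ is differentiable at $0$ and its derivative is the matrix studied above. By Ostrowski's theorem, the spectral radius of this matrix, when below 1, bounds $\limsup\|s^k\|^{1/k}$ for $s^0$ near $0$. For $0<\alpha<1$, the upper bound of Proposition 2.1 thus holds for the local rate.

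## 3 A more general setting: semidefinite costs

Directions of zero curvature change the order of the answer: the distance from the rate to 1 becomes $1/g$ instead of $1/\sqrt g$.

We begin with an elementary case. Let $m=1$, $f_j=0$, $G_j=1$, and $G_i=0$ for $i\ne j$. Then $C=2e_je_j^\top-I$ and $R=I-2nn^\top$, with $n_j^2=\omega=W_j/W$. On the plane spanned by $e_j$ and $n$, the product $RC$ is a rotation whose angle has cosine $1-2\omega$. On the orthogonal complement it is $-I$. Therefore

$$\rho(J_\alpha)=\sqrt{1-4\alpha(1-\alpha)\omega}. \tag{9}$$

For $\alpha=1/2$, this is the Friedrichs angle formula of [BBN+14].

**Proposition 3.1.** *Let $p\ge3$, $g\ge2$ and $0\le\alpha<1$. Over the quadratic programs with $Q_i\succeq0$ that have exactly one solution $(y^*,u^*)$,*

$$\sup_{(P)}\ \inf_{\Lambda\text{ admissible}}\rho(J_\alpha)=\sqrt{1-\frac{4\alpha(1-\alpha)}g}.$$

*The smallest value is $\sqrt{1-1/g}$, obtained without relaxation.*

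*Proof.* The lower bound follows from (9) with $j$ in a largest group, since then $\omega\le1/g$.

For the upper bound, put $B_i=G_i\ker Q_i$ and let $Q_i^+$ be the pseudo-inverse of $Q_i$. After translation to the solution, the graph of $\partial F_i$ is

$$\{(G_ix,u):Q_ix=G_i^\top u\}=\{(y,u):u\in B_i^\perp,\ y\in G_iQ_i^+G_i^\top u+B_i\}.$$

If $y_i\in B_i$ and $\sum_iy_i=0$, then $(y,0)$ solves the translated problem. By uniqueness, the sum $B_1+\dots+B_p$ is direct.

A change of variables $y_i\to Sy_i$, $u_i\to S^{-\top}u_i$, $\Lambda_i\to S^{-\top}\Lambda_iS^{-1}$ preserves admissibility and the spectrum of $J_\alpha$. We may therefore assume an orthogonal decomposition

$$\mathbb R^m=B_0\oplus B_1\oplus\dots\oplus B_p.$$

Let $H_i$ be the compression of $G_iQ_i^+G_i^\top$ to $B_i^\perp$, extended by zero. Let $H_i^0$ be its compression to $B_0$. If $v\in B_0$ and $\sum_iv^\top H_i^0v=0$, then $(0,(v,\dots,v))$ solves the translated problem, so $v=0$. The matrices $H_i^0$ thus define a regular quadratic program on $B_0$. This part is simply absent if $B_0=\{0\}$.

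Take an admissible scaling for this program and extend it as follows. On $B_j$, $j\ge1$, let $W_i=tI$ if $i\in\Gamma(j)$, and $W_i=t\epsilon I$ otherwise. The resulting scaling is admissible, and $\Pi$ does not depend on $t$. The blocks of $C$ are

$$C_i=2\Pi_{B_i}+(h_i-I)(h_i+I)^{-1},\qquad h_i=M_iH_iM_i,$$

where $\Pi_{B_i}$ is the orthogonal projector onto $B_i$.

As $t\to\infty$, all blocks of $h_i$ tend to zero except the block on $B_0$, which is constant. Thus $J_\alpha$ tends to a direct sum. One summand is the iteration matrix of the regular program. The others are elementary cases with $\omega\ge1/(g+p\epsilon)$. Using the continuity of the spectral radius, (9) and Proposition 2.1, and letting $\epsilon\to0$, we get

$$\inf_\Lambda\rho(J_\alpha)\le\max\Big\{\rho_g(\alpha),\ \sqrt{1-4\alpha(1-\alpha)/g}\Big\}.$$

The second term is $|\alpha+(1-\alpha)\zeta|$ for a number with $|\zeta|=1$ and $\mathrm{Re}\,\zeta=1-2/g$. It is therefore at least $|1-2\alpha|$ and at least $\alpha+(1-\alpha)(1-2/g)$. Since $g\ge1+\sqrt{g-1}$, it is at least $\rho_g(\alpha)$. □

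## 4 The best scaling of a given problem

Proposition 2.1 describes the worst program, and many programs allow faster convergence. We now give bounds for each one. Speed is measured here by the *halving time* in the scaled norm, which also accounts for transient behaviour:

$$N_\alpha(\Lambda)=\min\big\{k\ge1:\ \|J_\alpha^ks\|\le\tfrac12\|s\|\ \text{ for all }s\big\},$$

with $N_\alpha(\Lambda)=+\infty$ if there is no such $k$.

The relevant quantity is the value of a semidefinite program in a scalar $t$ and symmetric matrices $V_i$:

$$\chi=\min\Big\{t:\ V_i\succeq H_i,\quad V_i=V_j\text{ for }j\in\Gamma(i),\quad\sum_iV_i\preceq tH\Big\}. \tag{10}$$

Clearly $\chi\ge1$, and the choice $V_i=\sum_{j\in\Gamma(i)}H_j$ shows that $\chi\le g$. For a single group we may take $V_i=tH/p$, so that

$$\chi=p\,\max_i\rho(H^{-1}H_i). \tag{11}$$

### 4.1 A lower bound for every program

**Proposition 4.1.** *For every regular quadratic program, every admissible scaling and every $\alpha\in[0,1)$,*

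$$N_\alpha(\Lambda)\ge\frac{\sqrt\chi}{10(1-\alpha)}.$$

*Proof.* Suppose that $N=N_\alpha(\Lambda)$ is finite and set $K=4(1-\alpha)N$. By nonexpansiveness,

$$\tfrac12\|s\|\le\|s-J_\alpha^Ns\|\le N\|s-J_\alpha s\|=2(1-\alpha)N\|s-Js\|.$$

Since $\langle hw,w\rangle\ge0$, formula (2) gives

$$\|hw\|^2+\|w\|^2\le K^2\big(\|\Pi hw\|^2+\|\Pi'w\|^2\big)\qquad\text{for all }w. \tag{12}$$

We draw three consequences from (12), and use them to build a feasible point of (10).

First take $w\in\mathrm{Im}\,E$. Then $\|w\|\le K\|\Pi h\Pi w\|$, so $\Pi h\Pi\succeq K^{-1}\Pi$. As $E^\top hE=H$ and $E^\top E=W$, this means

$$W\preceq KH. \tag{13}$$

Next let $L=EH^{-1}E^\top h$, which is an oblique projector onto $\mathrm{Im}\,E$. For $w=(I-L)d$ we have $\Pi hw=0$ and $\Pi'w=\Pi'd$. So (12) gives $\|h(I-L)\|\le K$ and $\|I-L\|\le K$. The $i$-th diagonal block of $h(I-L)$ is $M_i(H_i-H_iH^{-1}H_i)M_i$, hence

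$$H_i-H_iH^{-1}H_i\preceq KW_i. \tag{14}$$

Finally, a projector $L$ other than $0$ and $I$ satisfies $\|L\|=\|I-L\|$ (see [Szy06]), so $\|L\|\le K$. Let $\theta_i=\rho(H^{-1}H_i)$, and let $v\neq0$ satisfy $H^{-1}H_iv=\theta_iv$. Let $d$ have $i$-th block $M_i^{-1}v$ and all other blocks zero. Then $Ld=\theta_iEv$, and admissibility gives $\|Ev\|^2\ge|\Gamma(i)|\,\|d\|^2$. Therefore

$$|\Gamma(i)|\,\theta_i^2\le K^2. \tag{15}$$

If $|\Gamma(i)|>4K^2$, put $V_i=2KW_i$. In this case (15) gives $\theta_i\le1/2$, so $H_iH^{-1}H_i\preceq H_i/2$, and (14) yields $H_i\preceq V_i$. If $|\Gamma(i)|\le4K^2$, put $V_i=\sum_{j\in\Gamma(i)}H_j\succeq H_i$.

These matrices are constant on each group. By (13),

$$\sum_iV_i\preceq2KW+4K^2H\preceq6K^2H.$$

Thus $\chi\le6K^2=96(1-\alpha)^2N^2$. □

### 4.2 A matching scaling

The upper bound does not require quadratic costs.

**Assumption 4.1.** *The coupling constraints are independent. Each $f_i$ is of class $C^2$ and satisfies $Q_i\preceq\nabla^2f_i\preceq\kappa Q_i$ everywhere, for some $Q_i\succ0$ and $\kappa\ge1$.*

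The number $\kappa$ bounds the variation of each Hessian. It does not compare different subproblems or different directions. Regular quadratic programs have $\kappa=1$.

Define $H_i$ and $\chi$ from the matrices $Q_i$, and let $(V_i)$ be optimal in (10). We use the admissible scaling

$$\Lambda_i=\ell\,\bar V_i^{-1},\qquad\ell=\sqrt{2\chi\kappa},\qquad\bar V_i=V_i+\frac1p\Big(2\chi H-\sum_jV_j\Big)\succ0. \tag{16}$$

For a single group this is $\Lambda_i=p\sqrt{\kappa/(2\chi)}\,H^{-1}$, a particular multiple of the usual preconditioner for dual ascent.

The proof below uses a primal-dual cross term, as is done for primal-dual gradient flows in [QL19].

**Proposition 4.2.** *Under Assumption 4.1, the scaling (16) satisfies $N_{1/2}(\Lambda)\le25\sqrt{\chi\kappa}$. Consequently, for every regular quadratic program,*

$$\frac{\sqrt\chi}5\ \le\ \min_{\Lambda\text{ admissible}}N_{1/2}(\Lambda)\ \le\ 25\sqrt\chi .$$

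*Proof.* Let $h_i=M_iH_iM_i$ as before, and put $\gamma=\ell/(2\chi)$, so that $\ell\gamma=\kappa$. Since $\bar V_i\succeq H_i$ and $W=H/\gamma$, we have

$$h\preceq\ell I,\qquad\Pi h\Pi=\gamma\Pi,\qquad\|h\Pi\|^2\le\ell\gamma=\kappa.$$

The conjugate $F_i^*(u)=f_i^*(G_i^\top u)-\langle b_i,u\rangle$ is of class $C^2$, with Hessian between $H_i/\kappa$ and $H_i$. Integrating this Hessian along a segment shows that each point of the scaled graph satisfies $z=\tilde hw$, for some symmetric $\tilde h$ with $h/\kappa\preceq\tilde h\preceq h$.

Write $s^k=z^k+w^k$ and $\delta_k=\langle z^k,w^k\rangle\ge0$. The preceding bounds give

$$\|z^k\|^2\le\ell\delta_k,\qquad\|\Pi z^k\|^2\le\gamma\delta_k,\qquad\langle hw^k,w^k\rangle\le\kappa\delta_k. \tag{17}$$

Let $\sigma=\|s^0\|^2$. By (2) we have $\|s^k\|^2-\|s^{k+1}\|^2\ge2\delta_k$, so $\sum_k\delta_k\le\sigma/2$.

Split $s^k$ into its primal part $\xi^k=\Pi's^k$ and its dual part $\mu^k=\Pi s^k$. Again by (2),

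$$\xi^{k+1}=\Pi'z^k,\qquad\xi^{k+1}-\xi^k=\mu^{k+1}-w^k,\qquad\mu^{k+1}-\mu^k=-\Pi z^k.$$

The first identity and (17) give $\|\xi^{k+1}\|^2\le\ell\delta_k$, so $\sum_{k\ge1}\|\xi^k\|^2\le\ell\sigma/2$.

To bound the dual part, set $X_k=\langle h\mu^k,\xi^k\rangle$. Then $|X_k|\le\sqrt\kappa\,\sigma/2$. For $k\ge1$,

$$\begin{aligned}X_{k+1}-X_k&=\gamma\|\mu^{k+1}\|^2-\langle h\mu^{k+1},w^k\rangle-\langle h\Pi z^k,\xi^k\rangle\\&\ge\frac\gamma2\|\mu^{k+1}\|^2-\frac\kappa2\delta_k-\kappa\sqrt{\delta_k\delta_{k-1}}.\end{aligned}$$

Here we used $2\langle h\mu,w\rangle\le\langle h\mu,\mu\rangle+\langle hw,w\rangle$ for the second term. The third term is at most $\sqrt\kappa\,\sqrt{\gamma\delta_k}\,\sqrt{\ell\delta_{k-1}}$ in absolute value. Summing over $k\ge1$, we obtain

$$\frac\gamma2\sum_{k\ge2}\|\mu^k\|^2\le\sqrt\kappa\,\sigma+\frac34\kappa\sigma\le\frac74\kappa\sigma.$$

Since $\kappa/\gamma=\ell$, the two parts together give $\sum_{k\ge2}\|s^k\|^2\le4\ell\sigma$. The norms $\|s^k\|$ do not increase, so $(k-1)\|s^k\|^2\le4\ell\sigma$. Hence $N_{1/2}(\Lambda)\le16\ell+2\le25\sqrt{\chi\kappa}$.

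The last assertion follows by taking $\kappa=1$ and using Proposition 4.1. □

## 5 Some examples

### 5.1 First example: two subproblems

The second example of [LM07] has $p=2$, $G_1=G_2=I$ and $Q_1=100\,Q_2$. It is used there to show the benefit of one scalar parameter per subproblem.

The common matrix $\Lambda_1=\Lambda_2=Q_2$ gives $h_1=I/100$ and $h_2=I$, so $C_2=0$. Since $R$ exchanges the two blocks up to sign, $(RC)^2=0$. The rate is then 1/2 without relaxation, and the iteration with $\alpha=0$ terminates in two steps. On this example, one full matrix matches the rates of the Hessian Global Scaling.

### 5.2 Second example: many subproblems

Keep the curvature ratio 100, but take $p=101$, $m=1$, $G_i=1$, $Q_1=1$ and $Q_i=100$ for $i\ge2$. Global Scaling still gives the rate 1/2, or 0 with $\alpha=0$.

For a common scaling, Remark 2.1 applies with $r^2=2/100.01$. The unrelaxed rate is therefore at least $1/(1+r)>0.876$, and no constant relaxation brings the rate below $0.75$. The maximizer of (7) guarantees the unrelaxed rate $10/11<0.91$, both here and on every other regular quadratic program with 101 subproblems.
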